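# A Square-Root Law for Smoothed Shadows of 0–1 Polytopes, with an Application to Stochastic Shortest Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $k\ge2$, let $S\subseteq\{0,1\}^m$, and let $W$ be a $k\times m$ matrix with independent entries in $[-1,1]$ whose densities are at most $\phi$. We prove that the shadow $\mathrm{conv}(WS)$ has $O((m\sqrt\phi)^{k-1})$ vertices in expectation. This is the square root of the best previous bound in this model, which also required unimodal densities. For $\phi$ polynomial in $m$, our bound is tight up to a constant factor, and up to a factor $\phi^{\epsilon}$ for path polytopes. It also bounds the number of linear optimizations needed to maximize a quasi-convex function of $Wx$. For stochastic shortest paths with normal edge lengths, perturbed means and variances in $[0,1]$, and a deadline above the smallest mean, we give an exact algorithm that uses $\tilde O(\sqrt{m\phi})$ shortest path computations in expectation. Finally, we let the entries have arbitrary magnitudes and perturb each in proportion to its own size. The bound becomes $O((m^2\phi)^{k-1})$, which is tight up to powers of $\log\phi$ when $m\gg\log^2\phi$.

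## 1 Introduction

A traveler who must meet a deadline cares about the variance of a route as well as its mean. Nikolova, Kelner, Brand and Mitzenmacher [16] showed how to balance the two exactly when edge lengths are independent and normal and some path meets the deadline on average. They project the path polytope onto the mean–variance plane and search the vertices of the resulting *shadow*. The same method maximizes any quasi-convex function of $k$ linear forms, at a cost governed by the size of a $k$-dimensional shadow.

Shadows can have superpolynomially many vertices, even for paths in planar graphs [6, 15, 10]. The explanation offered in [16] for why this should rarely matter is a smoothed analysis. The feasible set stays adversarial, and only the coefficients of the objective receive noise. Polynomial bounds for every fixed $k$ followed [12, 17, 14, 5].

Three questions remain. How large is a smoothed shadow really? Must an exact algorithm visit all of it? And does a polynomial bound survive when each number is known to within a percentage of its own value, so that small numbers stay small and zeros stay zero? We answer the first and third for every fixed $k$, and the second for stochastic shortest paths.

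### 1.1 Our Results

Let $S\subseteq\{0,1\}^m$ be arbitrary. Let the coefficients of the $k$ linear forms be independent, lie in $[-1,1]$, and have densities at most $\phi$, so that $1/\phi$ is the noise level. Our main result is that the expected number of shadow vertices is
$$O\big(m^{k-1}\phi^{(k-1)/2}\big)$$
for fixed $k$ (Theorem 1). The theorem also covers Gaussian noise and controls the second moment. The bound is attained whenever $\phi\le m^{O(1)}$ (Theorem 3). In this range, path polytopes of acyclic graphs come within a factor $\phi^\epsilon$ of it (Theorem 4). That construction also shows that the explicit smoothed bound stated in [16, Theorem 5] is too small.

The proof in [16], following Kelner and Spielman [13], divides the perimeter of the shadow by a lower bound on the expected length of an edge. We instead bound the expected sum of the *reciprocals* of the facet volumes. The reciprocal cancels a Jacobian, and what remains is a packing problem in a $(k-1)$-dimensional unit cube. The Cauchy–Schwarz inequality then produces the square root. The argument also applies to costs that depend smoothly on parameters (Theorem 2).

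For normal edge lengths with perturbed means and variances, enumerating the shadow can take $\Omega(m\phi^{1/2-\epsilon})$ shortest path computations. We show that a pruned search needs only $\tilde O(\sqrt{m\phi})$ in expectation. It is exact whenever the deadline exceeds the smallest mean (Theorem 5).

Finally we treat relative perturbations of coefficients with arbitrary magnitudes. Pareto sets can have size $2^m$ in this model, so bounds obtained through them cannot be polynomial. Shadows nevertheless have expected size $O((m^2\phi)^{k-1})$ (Theorem 6). For $m\gg\log^2\phi$ this is tight up to powers of $\log\phi$ (Theorem 7).

### 1.2 Related Work

Kelner and Nikolova [12] extended the analysis of [16] to every fixed dimension, for randomly perturbed subspaces. In the bounded-density model of Beier and Vöcking [4], the best earlier bounds we know of come from counting Pareto optima, since each shadow vertex is Pareto optimal for some choice of signs of the objectives. Write $d=k-1$. After work of Röglin and Teng [17], Moitra and O'Donnell [14] proved the bound $O(m^{2d}\phi^{d(d+1)/2})$. Brunsch and Röglin [5] obtained $O(m^{2d}\phi^d)$ for unimodal densities. They also gave polynomial bounds when zero coefficients are preserved and the others receive noise of a common scale. These results allow one arbitrary objective and count a larger set than we do. Relative perturbations were proposed by Spielman and Teng [18].

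Square roots of the precision are familiar elsewhere. They appear in polytope approximation [9], including the area-sensitive bounds of Arya, da Fonseca and Mount [1], and in hulls of independently perturbed points [8]. They also appear in the simplex method with perturbed constraints [2], whose recent analyses balance edge lengths against exterior angles [11]. In our setting the exponentially many points $Wx$ are strongly dependent.

Our tie estimates are continuous, multidimensional relatives of the isolation lemmas in [4, 17], and the change of variables is of Kac–Rice type [3]. The graph in Theorem 4 uses the threefold recursion of Carstensen [6] and Mulmuley and Shah [15], with weights chosen to withstand as much noise as possible. Pruning a parametric search by the corners of bounding triangles appears in Lim *et al.* [7].

## 2 Problem definitions and shadows

### 2.1 Shadows

Throughout, $k=d+1\ge2$ is fixed, $\phi\ge1$, and implied constants may depend on $k$. Let $S\subseteq\{0,1\}^m$ and $P=\mathrm{conv}\,S$. For a matrix $W$ with rows $w_0,\dots,w_d\in\mathbb R^m$, the *shadow* is $WP$, and $V(W)$ is its number of vertices. The *optimal face* for $c\in\mathbb R^m$ is the face of $P$ on which $c\cdot x$ is maximal.

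Call $W$ *generic* if it maps every affinely independent set of at most $k+1$ points of $S$ to an affinely independent set. A matrix with a density is almost surely generic. For generic $W$, the optimal face of a nontrivial combination of the rows has dimension at most $d$, and $W$ is injective on it.

A set of 0–1 points of dimension at most $d$ has at most $2^d$ elements, since it projects injectively onto at most $d$ coordinates. In upper bounds we may therefore assume $\dim P\ge k$. For generic $W$, each facet of $WP$ is then the image of a $d$-dimensional face of $P$, and $V(W)$ is at most $2^d$ times the number of facets.

For each $d$-dimensional face $F$, fix affinely independent vertices $x^0,\dots,x^d$. Let $E_F$ be the $m\times d$ matrix with columns $x^j-x^0$. We write $E_F[I]$ for its submatrix with rows in $I$.

### 2.2 Perturbation models

**Definition 1.** *In the* additive model*, the entries of $W$ are independent with densities at most $\phi$, and $\mathbf E\|w_r\|_2^2\le m$ for every row.*

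This includes entries supported in $[-1,1]$. After rescaling, it also includes arbitrary unit vectors perturbed by $N(0,\rho^2/m)$ noise in each coordinate, with $\phi=O(1/\rho)$ for $\rho\le1$.

**Definition 2.** *In the* relative model*, there are arbitrary scales $s_{ri}\ge0$. The entries are independent, $|W_{ri}|\le s_{ri}$, and $W_{ri}$ has density at most $\phi/s_{ri}$ whenever $s_{ri}>0$.*

For example, one may multiply each entry of an arbitrary matrix by an independent uniform factor in $[1-1/\phi,1+1/\phi]$.

### 2.3 Two standard tools

The *area formula* says that for a $C^1$ map $\Psi$ from an open subset of $\mathbb R^d$ to $\mathbb R^d$ and a Borel function $g\ge0$,
$$\int\sum_{\lambda\in\Psi^{-1}(z)}g(\lambda)\,dz=\int g(\lambda)\,|\det D\Psi(\lambda)|\,d\lambda .$$

The *Poincaré–Miranda theorem* concerns continuous functions $\psi_1,\dots,\psi_d$ on a box in $\mathbb R^d$. If each $\psi_r$ is positive where $\lambda_r$ is smallest and negative where it is largest, then the functions have a common zero.

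## 3 Smoothed complexity of shadows

### 3.1 Upper bounds

**Theorem 1.** *In the additive model, $\mathbf E[V(W)^2]=O((m^2\phi)^d)$, and hence*
$$\mathbf E[V(W)]=O\big((m\sqrt\phi)^{d}\big).$$
*The same bounds hold for the number of facets. If the entries lie in $[-1,1]$ and each $x\in S$ has at most $D\ge1$ ones, then $\mathbf E[V(W)^2]=O((mD\phi)^d)$.*

The proof rests on two lemmas.

**Lemma 1.** *Fix a set $I$ of $d$ coordinates, and fix the entries of an objective outside $I$. As its entries in $I$ range over $\mathbb R^I$, at most $d!$ optimal faces arise whose projection to $\mathbb R^I$ is $d$-dimensional.*

*Proof.* Let $a$ be the fixed part of the objective, and put
$$\psi(z)=\max\{a\cdot x_{[m]\setminus I}: x\in P,\ x_I=z\}.$$
If $F$ is optimal when the entries in $I$ equal $y$, then $\psi(z)+y\cdot z$ is constant on the projection of $F$. Thus $\nabla\psi=-y$ in the interior of that projection. Two faces whose projections share an interior point therefore have the same $y$, and so are equal. Each projection contains a lattice simplex and has volume at least $1/d!$. All of them lie in $[0,1]^I$. ∎

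Let $\Omega\subset\mathbb R^d$ be a box, and let $\gamma$ be a $C^1$ map from a neighborhood of $\Omega$ to $\mathbb R^m$. Given $c\in\mathbb R^m$, a *tie* is a pair $(\lambda,F)$ such that $\lambda\in\Omega$, the face $F$ is optimal for $c+\gamma(\lambda)$, and $\dim F=d$. Its *size* is
$$J=J_F(\lambda)=\big|\det\big(E_F^{\top}D\gamma(\lambda)\big)\big|.$$

**Lemma 2.** *Suppose the entries of $c$ are independent with densities at most $\phi$. Then almost surely every tie has positive size, and*
$$\mathbf E\sum_{\text{ties}}\frac1J\le \mathrm{vol}(\Omega)\,(m\phi)^d .$$

*Proof.* For each $d$-dimensional face $F$, choose a set $I(F)$ with $\det E_F[I(F)]\ne0$. Fix $I$, condition on the entries of $c$ outside $I$, and consider a face with $I(F)=I$.

A tie on $F$ satisfies $E_F^\top(c+\gamma(\lambda))=0$. Solving for $c_I$ gives $c_I=\Psi_F(\lambda)$, where
$$|\det D\Psi_F(\lambda)|=\frac{J_F(\lambda)}{|\det E_F[I]|}\le J_F(\lambda).$$
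Let $\Omega_F$ be the set of $\lambda\in\Omega$ for which $F$ is the optimal face after $c_I$ is set to $\Psi_F(\lambda)$. The ties on $F$ are the points of $\Omega_F\cap\Psi_F^{-1}(c_I)$.

By the area formula, the image of $\{J_F=0\}$ is null. On the rest of $\Omega_F$, apply the formula with $g=1/J_F$. Since $c_I$ has density at most $\phi^d$, the conditional expectation of $\sum1/J$ over the ties on $F$ is at most $\phi^d\,\mathrm{vol}(\Omega_F)$.

For fixed $\lambda$, the objective outside $I$ is fixed. By Lemma 1, $\lambda$ lies in at most $d!$ of the sets $\Omega_F$ with $I(F)=I$. Summing over $F$ and then over $I$ gives at most $\binom md d!\,\phi^d\,\mathrm{vol}(\Omega)$. ∎

*Proof of Theorem 1.* Scale each outer facet normal so that its largest coordinate in absolute value is $\pm1$. The position and sign of this coordinate divide the facets into $2k$ classes.

Fix a class. Let $c$ be the corresponding signed row, and condition on the $d\times m$ matrix $B$ of the other rows. Each facet in the class gives a tie for $\gamma(\lambda)=B^\top\lambda$ on $\Omega=[-1,1]^d$. If the class has $Z$ facets, Cauchy–Schwarz gives
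$$Z^2\le\Big(\sum J\Big)\Big(\sum \frac1J\Big). \tag{1}$$

The projections $BF$ of these facets have disjoint interiors, and $\mathrm{vol}(BF)\ge J_F/d!$. Let $b_i$ be the columns of $B$. The volume formula for a zonotope and Hadamard's inequality give
$$\sum J\le d!\,\mathrm{vol}(BP)\le d!\sum_{|I|=d}|\det (b_i)_{i\in I}|\le d!\sum_{|I|=d}\prod_{i\in I}\|b_i\|_2 .$$
The last expression depends only on $B$. By independence, its expectation is at most $(\sum_i\mathbf E\|b_i\|_2)^d\le(m\sqrt d)^d$.

Given $B$, Lemma 2 bounds the expectation of the second factor in (1) by $(2m\phi)^d$. Hence $\mathbf E Z^2\le(2\sqrt d\,m^2\phi)^d$, and summing over the classes proves the first claims. For the last claim, use $\mathrm{vol}(BP)\le(2D)^d$. ∎

**Corollary 1.** *In the additive model, a quasi-convex function of $Wx$ can be maximized exactly over $S$ with an expected $O((m\sqrt\phi)^d)$ function evaluations and linear optimizations over $S$.*

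*Proof.* The maximum is attained at a vertex of $WP$. Find the affine hull of $WP$ and a simplex spanning it with $O(k)$ optimizations. Then repeatedly optimize in the normal direction of a facet of the current hull whose hyperplane has not yet been confirmed. By genericity, each call either finds a new vertex of $WP$ or confirms one of its facet hyperplanes. ∎

Lemma 2 does not need $\gamma$ to be linear. The square-root law therefore extends to costs that drift along arbitrary smooth trajectories, with a single random offset per coordinate.

**Theorem 2.** *Let $\Omega=[0,1]^d$. Let each $\gamma_i$ be $C^2$, with first partial derivatives in $[-1,1]$ and Hessian of operator norm at most $1$. Let $c$ be as in Lemma 2, and let each $x\in S$ have at most $D\ge1$ ones. Then the expected number of $\lambda\in\Omega$ whose optimal face has dimension at least $d$ is at most $\sqrt{d!\,(4mD\phi)^d}$.*

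*Proof.* Almost surely no face of dimension greater than $d$ is ever optimal. Otherwise $d+1$ entries of $c$ would lie in a $C^1$ image of $\Omega$ determined by the other entries, and such an image is null.

For each $x\in S$, the function $x\cdot(c+\gamma(\lambda))+D\|\lambda\|_2^2$ is strictly convex, with gradient in $[-D,3D]^d$. The maximum of these functions is strictly convex, so its subdifferentials at distinct points are disjoint. At a tie, the gradients belonging to $x^0,\dots,x^d$ span a simplex of subgradients with volume $J/d!$. Thus $\sum J\le d!\,(4D)^d$. Now apply (1) and Lemma 2. ∎

In particular, with one time parameter, the shortest simple path in a graph with $n$ nodes and $m$ edges changes at most $2\sqrt{mn\phi}$ times in expectation.

### 3.2 Lower bounds

Write $w(\lambda)=w_0+\sum_{r=1}^d\lambda_rw_r$. Both constructions in this section use the following count.

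**Lemma 3.** *Let $W$ be generic, and consider $K$ boxes in $\mathbb R^d$ with disjoint interiors. Suppose that each box has a set $T\subseteq S$ with these properties.*

1. *$T$ contains all maximizers of $w(\lambda)$ for every $\lambda$ in the box.*
2. *Apart from fixed coordinates, $T$ is a Cartesian product of factors $T_{r,l}$, for $r\in[d]$ and $l\in[N]$.*
3. *Some element of $T_{r,l}$ is the unique maximizer in that factor on the lower $\lambda_r$-side of the box, and is not a maximizer anywhere on the upper side.*

*Then at least $KN^d$ elements of $S$ are unique maximizers of $w(\lambda)$ at some interior point of a box.*

*Proof.* Fix a box. Let $\psi_{r,l}(\lambda)$ be the value of the distinguished element of $T_{r,l}$ minus the best value of its other elements. For each $(l_1,\dots,l_d)$, Poincaré–Miranda gives a common zero $\lambda^*$ of $\psi_{1,l_1},\dots,\psi_{d,l_d}$, which must be interior.

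The optimal face at $\lambda^*$ has dimension at most $d$. So each chosen factor has exactly two maximizers, and every other factor has one. Different tuples therefore give different points $\lambda^*$.

The $d$ differences of tied elements have linearly independent images under $W$, all orthogonal to $(1,\lambda^*)$. Hence the $d$ tie hyperplanes in $\lambda$-space have independent normals. Near $\lambda^*$ they cut out $2^d$ cones, each with a unique maximizer in its interior. One of these cones has $\lambda^*$ as its lexicographically smallest point. Assign its maximizer $x$ to $\lambda^*$.

The set of all $\lambda$ for which $x$ is optimal is convex, so $\lambda^*$ is also its lexicographically smallest point. The assignment is therefore injective. ∎

Say that $W$ is *close* to $\bar W$ if corresponding entries differ by at most $1/(2\phi)$. A uniformly random close matrix has independent entries of density $\phi$. For bounded $\phi$ the cube already matches Theorem 1, since a generic zonotope has $\Theta(m^d)$ vertices. The next theorem handles larger $\phi$.

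**Theorem 3.** *Fix $C\ge1$. For all sufficiently large $\phi\le m^C$, there are $S\subseteq\{0,1\}^m$ and $\bar W$ with entries in $[-\frac12,\frac12]$ such that every generic $W$ close to $\bar W$ has $V(W)=\Omega_C((m\sqrt\phi)^d)$.*

*Proof.* We use entries in $[-1,1]$ and errors up to $1/\phi$, and halve everything at the end. The set $S$ is a product of $d$ identical blocks. In block $r$, a coordinate of *type* $(a,b)$ has nominal entries $a$ in row $0$, $b$ in row $r$, and zero elsewhere. We describe one block and write $\lambda$ for $\lambda_r$.

Put $h=\lceil C\rceil$, $M=\lfloor c_0\sqrt\phi\rfloor$ for a small constant $c_0$, and $q=\lceil M^{1/h}\rceil=O(\sqrt m)$. Let $N=\Theta(m)$ be a multiple of $q$.

*Selectors.* Take $4N$ coordinates of type $(-1,0)$ and $8N$ of type $(0,1)$. Add coordinates of types $(-2^{-j},0)$ and $(0,2^{-j})$ for $1\le j\le\lceil\log_2\phi\rceil$. For each $0\le i<M$, some 0–1 vector $y^i$ on these coordinates has nominal value within $2/\phi$ of
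$$4N\big(\lambda^2-(\lambda-i/M)^2\big)\qquad\text{for all }|\lambda|\le1 .$$

*Moves.* For each $g\in[N/q]$ and $0\le p<h$, take coordinates of types $(uq^p/M^2,0)$ for $0\le u<q$, and $(-uq^p/M^2,0)$ for $0\le u<2q$. These entries lie in $[-1,1]$ when $\phi$ is large. Also take one coordinate of type $(0,1/M)$ for each pair $(g,u)$ with $0\le u<q$.

Write $i=\sum_p i_pq^p$ in base $q$. The move $(i,g,u)$ consists of the coordinate of type $(0,1/M)$ for $(g,u)$ and, for each $p$, the positive coordinate $u$ and the negative coordinate $u+i_p$ of group $g$. It has $2h+1$ coordinates and nominal value $(\lambda-i/M)/M$. For fixed $i$, the $N$ moves are disjoint.

Let $S_i$ consist of $y^i$ together with any subset of these $N$ moves. The block is $\bigcup_iS_i$. It uses $(3h+13)N+O(\log\phi)$ coordinates, which is at most $m/d$ for a suitable $N$.

*Analysis.* Consider the window $|\lambda-i/M|\le1/(4M)$. For $j\ne i$, put $\Delta=M|\lambda-j/M|\ge3/4$. Before rounding and noise, $y^i$ beats every element of $S_j$ by at least
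$$\frac N{M^2}\Big(4\Delta^2-\frac14-\Delta\Big)>\frac N{M^2}.$$
Rounding and noise change a value by at most $(km+2)/\phi$. For small $c_0$, all maximizers in the window thus lie in $S_i$.

At the two ends of the window, each move has nominal value $\mp1/(4M^2)$ and error at most $(2h+1)k/\phi$. For small $c_0$, it is strictly rejected at the lower end and strictly taken at the upper end. Lemma 3, applied to the $M^d$ products of windows, gives $(MN)^d$ vertices. ∎

**Theorem 4.** *Fix $\epsilon>0$. There is a constant $C$ such that, for $\phi\ge C$ and $m\ge C\phi^\epsilon$, some acyclic graph with $m$ edges and some $\bar W$ with entries in $[\frac14,\frac34]$ have the following property. For every generic $W$ close to $\bar W$, there are $\Omega_\epsilon((m\phi^{1/2-\epsilon})^d)$ source–sink paths, each uniquely shortest for some positive combination of the rows.*

*Proof.* We first build a one-parameter gadget. Put $h=\lceil1/\epsilon\rceil$. For an integer $q\ge2$, put $R=3^hq$, $Q=16R$ and $u_s=Q^{-s}$. The gadget is layered, and the nodes in a layer are integer *states*.

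The graph $G_0(\beta)$ is one layer of edges $a\to a$ of length $-\beta a\lambda$. The graph $G_s(\beta)$ is the concatenation of

1. $G_{s-1}(\beta-2u_s)$;
2. edges $a\to a+i$ of length $i^2u_s^2+\beta a i u_s$, for $0\le i<q$;
3. $G_{s-1}(4u_s)$;
4. edges $a\to a-j$ of length $j^2u_s^2$, for $0\le j<q$;
5. $G_{s-1}(-2u_s)$.

The gadget is the part of $G_h(0)$ reachable from state $0$, with all final states joined to a sink by edges of length zero. All its states have $|a|\le R$, and every occurrence of $G_s(\beta)$ in it has $|\beta|\le4u_{s+1}$. It has $O_h(q^2)$ edges, with coefficients in $[-1,1]$. All its paths have $2\cdot3^h$ edges.

Choose digits $\delta_1,\dots,\delta_h\in\{0,\dots,q-1\}$. Put $\ell_s=\sum_{p\le s}\delta_pu_p$ and $\lambda=\ell_h$, so that $0\le\lambda-\ell_s\le2qu_{s+1}$.

*Claim.* From any entry state $a$ of an occurrence of $G_s(\beta)$, the shortest traversal exits at state $a$ and has length $C_s+\beta a(\ell_s-\lambda)$, where $C_s$ depends only on $s$ and $\lambda$. For $s\ge1$ it uses $i=j=\delta_s$. Every other traversal from $a$, whatever its exit, is longer by at least $u_s^2/2$.

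The claim is clear for $s=0$. For the inductive step, write $u=u_s$ and $\theta=\ell_{s-1}-\lambda$. A traversal that is shortest within each of the three subgraphs has length
$$3C_{s-1}+\beta a\theta+\big[i^2u^2+2iu(\theta+\beta a/2)\big]+\big[j^2u^2+2ju\theta\big].$$
Both $-\theta$ and $-\theta-\beta a/2$ are within $4Ru/Q=u/4$ of $\delta_su$. Each bracket is therefore minimized at $\delta_s$ with margin $u^2/2$, and the minimum has the stated form.

Any other traversal pays an excess of at least $u_{s-1}^2/2=128R^2u^2$ in some subgraph. Apart from such excesses and $3C_{s-1}$, the length of any traversal consists of three entry-state terms and two edge lengths. Their absolute values sum to at most
$$3\cdot8Rqu^2+2q^2u^2+4Rqu^2\le30R^2u^2 .$$
So at most $60R^2u^2$ of the excess can be recovered. This proves the claim.

The $q^h$ choices of digits thus give distinct shortest paths, each with margin $Q^{-2h}/2$. For each $r\in[d]$, take $N=\Theta(m/q^2)$ copies of the gadget with parameter $\lambda_r$. Join all copies in series, and pad with edges in series to reach $m$ edges. Replace every nominal entry $z$ by $(z+2)/4$. Since all paths of a gadget have equally many edges, this only divides the margins by $4$.

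Take $q=\lfloor c_0\phi^{1/(2h)}\rfloor$, with $c_0$ small enough that the margins exceed the $O_h(1/\phi)$ effect of the noise. Consecutive values of $\ell_h$ define $(q^h-1)^d$ boxes. Lemma 3, applied to $-W$, gives $((q^h-1)N)^d=\Omega((m\phi^{1/2-1/h})^d)$ paths. ∎

**Remark.** In [16], each of two vectors is rotated in a random direction through an exponentially distributed angle of mean $\rho$. Theorem 5 there states the bound $4\pi\sqrt{2m}/\rho$, which equals $8\pi m$ at $\rho=1/\sqrt{2m}$. Apply such rotations to the rows of $\bar W$ in Theorem 4. The result is almost surely generic. With constant probability, after rescaling the rows, each entry has moved by $O(\rho\sqrt{\log m})$. Taking $\phi=\Theta(\sqrt{m/\log m})$ gives $\Omega(m^{5/4-\epsilon})$ expected vertices, so the stated bound cannot hold. The example does not contradict a larger polynomial bound.

## 4 Stochastic shortest paths without full enumeration

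Edge $i$ now has an independent normal length with mean $\mu_i$ and variance $v_i$. Identify a path with its totals $(\mu,v)$. Its probability of meeting the deadline $t$ is an increasing function of
$$f(\mu,v)=\frac{t-\mu}{\sqrt v}.$$

We use two facts from [16, Theorem 2 and its proof]. First, if $t$ exceeds the smallest mean, some optimal path is a shadow vertex minimizing $\mu+\lambda v$ for a *slope* $\lambda\ge0$. Second, the vertices for any interval of slopes can be enumerated with $O(1)$ shortest path computations each.

When the edge data lie in $[0,1]$, Theorem 1 bounds the expected cost of full enumeration by $O(\sqrt{mn\phi})$ computations. By Theorem 4 it can be $\Omega(m\phi^{1/2-\epsilon})$. Most of this work can be avoided.

**Theorem 5.** *Fix a graph and a deadline. Let the $2m$ numbers $\mu_i,v_i\in[0,1]$ be independent with densities at most $\phi$. There is an algorithm, using exact real arithmetic, that finds an optimal path whenever the deadline exceeds the smallest mean. Its expected number of shortest path computations is $O(\sqrt{m\phi}\,\log^{3/2}(2m\phi))$.*

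*Proof.* One computation checks the condition on $t$, and we stop if it fails. Let $z^*>0$ be the optimal value of $f$, attained by a path $x^*$ with totals $(\mu^*,v^*)$. Put $L=\lceil\log_2(2m^2\phi)\rceil$.

*The algorithm.* Enumerate the vertices for slopes below $2^{-L}$ and above $2^L$. Divide the remaining slopes into $2L$ octaves $[\Lambda,2\Lambda]$, and compute shortest paths at their ends.

An interval whose end paths $p,q$ differ has an *apex*, the intersection of the supporting lines at $p$ and $q$. All its vertices lie in the triangle formed by $p$, $q$ and the apex. While some apex has a larger value of $f$ than every path found so far, *process* the interval with the best apex. Processing means bisecting it and computing a shortest path at its midpoint. If the interval is already at depth $6L$, we instead enumerate its vertices and discard it.

The function $\max(f,0)$ is quasi-convex, so its maximum on a triangle is at a corner. Until an optimum is found, some apex therefore has value at least $z^*$. It follows that the algorithm is correct and that every processed apex has value at least $z^*$.

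*The cost of the enumerations.* For slopes below $2^{-L}$, the sizes of the ties are changes in variance and sum to at most $m$. By (1) and Lemma 2, their expected number is at most $\sqrt{2^{-L}m^2\phi}\le1$. Large slopes are symmetric.

Next consider an objective with independent entries of density at most $\phi$. We claim that three paths are within $\eta$ of its optimum with probability at most $8(m\phi\eta)^2$. Three distinct 0–1 vectors show three distinct patterns on some two coordinates. Fix those coordinates, the patterns, and all other entries. Requiring the best values for the three patterns to differ by at most $\eta$ confines the two entries to a set of area at most $4\eta^2$. A union bound gives the claim.

Three vertices in an interval of depth $6L$ are all within $m2^{-5L}$ of the optimum at its left end. There are $2L\cdot2^{6L}$ such intervals, so this happens somewhere with probability $O(2^{-L})$. By Cauchy–Schwarz and the second-moment bound of Theorem 1, enumeration on this event adds $O(1)$ to the expected cost. Outside this event, each processed interval costs $O(1)$.

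*Tight paths use few new edges.* The set $K=\{(\mu,v):v>0,\ \mu+z^*\sqrt v\ge t\}$ is convex and upward closed, and it contains every path. Call a path $p$ *$\delta$-tight* if $p-(\delta,\delta)\notin K$. Let $T_\delta$ count the edges outside $x^*$ that lie on some $\delta$-tight path, with $T_\delta=0$ if the condition on $t$ fails. We claim that
$$\mathbf E\,T_\delta\le2m\phi\delta. \tag{2}$$

Condition on all data except $w=(\mu_i,v_i)$. If $i\notin x^*$, then $K$ equals the set $K_i$ defined in the same way by the best path avoiding $i$, and $K_i$ does not depend on $w$. Let $U$ be the upward closed set of $w$ for which all paths through $i$ lie in $K_i$. Edge $i$ is counted only if $w\in U$ and $w-(\delta,\delta)\notin U$. Shifting one coordinate at a time shows that this has probability at most $2\phi\delta$, which proves (2).

*Counting processed intervals.* Fix an octave and a depth $h$, so that intervals have length $\alpha=2^{-h}\Lambda$. Consider the processed intervals $[\lambda,\lambda+\alpha]$ whose end paths differ in variance by an amount in $(\ell/2,\ell]$. Put $\delta=2\alpha\ell/\max(1,\Lambda)$.

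On the chord $pq$ of such an interval, $\mu+\lambda v$ exceeds its value at the apex $a$ by at most $\alpha\ell$. Moving from $a$ to the chord parallel to one of the axes, we find a chord point $b\le a+(\delta/2,\delta/2)$. Since $f(a)\ge z^*$, we have $b-(\delta,\delta)\notin K$. By convexity, $p$ or $q$ is $\delta$-tight.

A $\delta$-tight path with $v\ge v^*$ has $v\le v^*+T_\delta$. One with $v<v^*$ has $\mu\in[\mu^*,\mu^*+T_\delta]$. Any two vertices belonging to this octave satisfy $|\Delta\mu|\ge\Lambda|\Delta v|$. The variances of the tight end paths therefore lie in two intervals of total length at most $T_\delta(1+1/\Lambda)$.

The variance ranges of the processed intervals have disjoint interiors, and each meets one of these two intervals. By (2), their expected number is at most
$$4+\frac{2(1+1/\Lambda)\,\mathbf ET_\delta}{\ell}\le4+16\,m\phi\,2^{-h}.$$

Variance differences above $2^{-2L}$ fall into $O(L)$ such classes. An interval with a smaller difference contains a tie of size at most $2^{-2L}$. By Lemma 2, the expected number of these ties in the octave is at most $2^{-2L}\Lambda m\phi\le1$. There are also at most $2^h$ intervals at depth $h$. The expected total is thus
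$$2L\sum_{h=0}^{6L}\min\big\{2^h,\ O(L)(1+m\phi2^{-h})\big\}=O\big(L^3+L^{3/2}\sqrt{m\phi}\big),$$
which is within the stated bound. ∎

## 5 Extension to relative perturbations

Take $S=\{0,1\}^m$ and two rows with entries $4^i$, one to be maximized and one minimized. All $2^m$ points remain Pareto optimal under relative errors up to $1/4$. Shadows behave very differently.

### 5.1 Upper bound

**Theorem 6.** *In the relative model, $\mathbf E[V(W)]=O((m^2\phi)^d)$, whatever the scales $s_{ri}$.*

*Proof.* We may assume that all scales are positive. Otherwise, replace the zero entries by independent uniform variables in $[-\eta,\eta]$. A sufficiently small change in $W$ cannot decrease $V(W)$, so Fatou's lemma applies as $\eta\to0$.

Almost surely $W$ is generic and no facet normal $\lambda=(\lambda_0,\dots,\lambda_d)$ has a zero coordinate. Normalize $|\lambda_0|=1$, fix one of the $2^k$ sign patterns, and use the coordinates $\tau_r=\ln|\lambda_r|$, with $\tau_0=0$. Put $M_i(\lambda)=\max_r|\lambda_r|s_{ri}$.

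*Choosing which entries to vary.* Given a $d$-dimensional face $F$ and a vector $\lambda$, choose $I=\{i_1<\dots<i_d\}$ to maximize $|\det E_F[I]|\prod_{i\in I}M_i$. For each $t\in[d]$, choose a row $r_t$ attaining $M_{i_t}$. Break ties by a fixed rule, and call $(I,r_1,\dots,r_d)$ the *type* of $(F,\lambda)$.

Put $\hat E=E_FE_F[I]^{-1}$ and $\Delta=d!$. The minors of $E_F$ are integers of absolute value at most $\Delta$. Cramer's rule and the choice of $I$ give
$$|\hat E_{jt}|\le\Delta,\qquad \hat E_{jt}\ne0\ \Longrightarrow\ M_j\le\Delta M_{i_t}. \tag{3}$$

Fix a type, and condition on all entries except $z_t=W_{r_ti_t}$ for $t\in[d]$. Since $\hat E[I]$ is the identity, $(W\hat E)_{rt}=A_{rt}+z_t\mathbf 1[r=r_t]$, where $A$ does not depend on $z$. The facet equation $\lambda^\top W\hat E=0$ becomes $z=\Psi_F(\tau)$, where
$$\Psi_{F,t}(\tau)=-A_{r_tt}-\sum_{r\ne r_t}\frac{\lambda_r}{\lambda_{r_t}}A_{rt}.$$

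Let $\Omega_F$ be the set of $\tau$ for which $(F,\lambda)$ has the fixed type and $F$ is optimal after setting $z=\Psi_F(\tau)$. By the area formula, $F$ gives a facet of this type and sign pattern with conditional probability at most
$$\phi^d\int_{\Omega_F}\frac{|\det D\Psi_F|}{\prod_ts_{r_ti_t}}\,d\tau . \tag{4}$$

*Expanding over spanning trees.* We have
$$d\Psi_{F,t}=-\sum_{r\ne r_t}\frac{\lambda_r}{\lambda_{r_t}}A_{rt}\,(d\tau_r-d\tau_{r_t}).$$
Expand the determinant by choosing one index $r'_t\ne r_t$ for each $t$. The forms $\tau_{r'_t}-\tau_{r_t}$ have determinant $\pm1$ if the pairs $\{r_t,r'_t\}$ form a spanning tree on $\{0,\dots,d\}$, and determinant $0$ otherwise.

Put
$$\rho_{t,r,j}(\tau)=\frac{|\lambda_r|s_{rj}}{|\lambda_{r_t}|s_{r_ti_t}} .$$
On $\Omega_F$ this is at most $M_j/M_{i_t}$. Also $|A_{rt}|\le\sum_js_{rj}|\hat E_{jt}|$ for $r\ne r_t$. By (3), the integrand in (4) is at most
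$$g(\tau)=\Delta^d\sum_{\text{trees }(r'_t)}\ \sum_{j_1,\dots,j_d}\ \prod_{t=1}^d\rho_{t,r'_t,j_t}\,\mathbf 1[\rho_{t,r'_t,j_t}\le\Delta].$$

The function $g$ does not depend on $F$. In each of its terms, the $d$ numbers $\ln\rho_{t,r'_t,j_t}$ are volume-preserving coordinates on $\mathbb R^d$, so the product integrates to $\Delta^d$. Hence $\int g\le(\Delta^2km)^d$.

For fixed $\tau$, the objective outside $I$ does not depend on $z$. By Lemma 1, $\tau$ lies in at most $d!$ of the sets $\Omega_F$. The sum of (4) over all $F$ is therefore $O((m\phi)^d)$. There are $O(m^d)$ types and sign patterns, which proves the theorem. ∎

In particular, the algorithm of [16] uses $O(m^2\phi)$ shortest path computations in expectation under relative perturbations, however widely the means and variances range.

### 5.2 Lower bound

**Theorem 7.** *There is a constant $C$ such that, for $\phi\ge C$ and $m\ge C\log^2\phi$, some instance of the relative model has $V(W)=\Omega((m^2\phi/\log^4\phi)^d)$ almost surely.*

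*Proof.* Multiply each nominal entry by an independent uniform factor in $[1-1/\phi,1+1/\phi]$. As in Theorem 3, take $d$ blocks, with block $r$ in rows $0$ and $r$. Zeros are preserved, so the counts for the blocks multiply. It suffices to treat one parameter $\lambda$.

Let $M=2^h$ lie between $c_0\phi$ and $2c_0\phi$, for a small constant $c_0$. A *counter* has levels $0\le\nu<h$. Level $\nu$ has one coordinate of type $(0,\phi^\nu)$ and coordinates of types $(-\phi^\nu2^{-p},0)$ for $0\le p\le h$.

For $0\le i<M$, define a state $y^i$ as follows. If bit $\nu$ of $i$ is zero, level $\nu$ is off. Otherwise its chosen coordinates have nominal value $\phi^\nu(\lambda-1-i^{(\nu)}/M)$, where $i^{(\nu)}$ is $i$ with the bits below $\nu$ cleared.

Passing from $y^{i-1}$ to $y^i$ switches on one level $\nu$, for which $i^{(\nu)}=i$, and switches off only lower levels. So after perturbation, $y^i$ overtakes $y^{i-1}$ at $\lambda=1+i/M+O(1/\phi)$. For small $c_0$ these points are increasing, and each error is below $1/(8M)$.

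Take $N$ counters, and multiply row $0$ of counter $o\in[N]$ by $4^o$. For $1\le i\le M-2$, consider the window
$$\lambda/4^o\in\big[1+(i+\tfrac14)/M,\ 1+(i+\tfrac34)/M\big].$$
On this window the counters have a unique best joint state $y^{o,i}$, and these joint states are distinct. By compactness, their margins have a positive lower bound over all windows and perturbations.

For a small $\eta>0$, add coordinates of types $(0,\eta4^j)$ for $j\in[N]$, and $(-\eta4^l2^{-p},0)$ for $l\in[2N]$ and $0\le p\le h+1$. For the window $(o,i)$, these supply $N$ disjoint moves with nominal values
$$\eta4^j\Big(\lambda-4^o\big(1+(i+\tfrac12)/M\big)\Big),\qquad j\in[N].$$
The block consists of the states $y^{o,i}$, each with an arbitrary subset of its own moves.

For small $\eta$, every maximizer in the window uses $y^{o,i}$. Its $N$ moves change sign inside the window, almost surely at distinct points. This gives at least $N^2(M-2)$ vertices. The block has $O(Nh^2)$ coordinates, so we can take $N=\Theta(m/\log^2\phi)$. ∎

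## 6 Conclusion

For fixed $k$ and polynomially bounded $\phi$, the largest expected size of a $k$-dimensional shadow of a 0–1 polytope is $\Theta((m\sqrt\phi)^{k-1})$ in the additive model. In the relative model it is the square of this quantity, up to powers of $\log\phi$. For stochastic shortest paths with normal lengths, additive noise and a deadline above the smallest mean, an exact optimum can be found with far fewer computations than enumeration may require.

We have not shown that the bound of Theorem 5 is optimal, and we do not know whether pruning gives a similar saving for larger $k$. It also remains open whether path polytopes attain the relative bound of Theorem 6.
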